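# ROUNDING UP SHORTENS THE ROAD TO MARITAL BLISS

Claude

*Autonomous unpublished manuscript*

A matching of $n$ men with $n$ women, each of whom strictly ranks the whole opposite sex, is stable if no man and woman would both rather be married to each other. Vande Vate showed that the stable matchings are the extreme points of a small linear system. This note proves his theorem in a few lines, by observing that a well-known matching rounds up both sums in every stability constraint.

stable matching * linear programming * extreme points

## 1. Introduction

The optimal stable marriage problem attaches a value to every possible couple and asks for a stable matching whose total value is greatest. Gale and Shapley [1] proved that stable matchings exist, and Irving et al. [3] showed how to find an optimal one using rotations. Vande Vate [9] then proved that, for strict and complete preferences, the problem is a linear program: his relaxation has only integer extreme points. His proof uses deferred acceptance and an induction over rotations to reach the dual of a network flow problem.

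Several shorter proofs followed. Rothblum [6] simplified the argument and allowed unacceptable partners. In the version given by Schrijver [7], which Hu and Garg [2, Theorem 19] extend to super-stable matchings, one builds two matchings from the support of a solution, one favoring the men and one the women. One then checks that the solution may be moved along their difference. Roth et al. [5] used linear programming duality to show that the stability constraint is tight for every pair in the support. They proved that the matching favoring the men is stable and that a small multiple of it can be split off from the solution. Teo and Sethuraman [8] used the same tightness property to arrange the solution as a system of intervals, each cross section of which is a stable matching. Könemann et al. [4] combined a count of tight constraints with an induction and a study of adjacent stable matchings.

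Our proof is a simplification of those of Rothblum and of Roth et al. The matching in Lemma 1 comes from their work, as does the plan of comparing it with the given solution. What we add is identity (5): passing to this matching replaces both sums in each stability constraint by their ceilings. Tight constraints therefore stay tight, and the theorem follows. We need no second matching, no duality, no tightness property of the support, and no induction or division into cases. We do not even have to check that the matching is stable.

## 2. An integer programming formulation

We use the notation of [9]. Let $M$ be a set of $n$ men and $W$ a set of $n$ women. Each person $p$ has a strict linear order $>_p$ on the opposite sex, where $a >_p b$ means that $p$ likes $a$ better than $b$. A *matching* is a bijection from $M$ to $W$. A man and a woman *block* it if each likes the other better than his or her spouse, and it is *stable* if no pair blocks it. Its *incidence vector* has entry 1 for each married pair and 0 for every other pair.

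For $x \in \mathbb{R}^{M\times W}$, let

$$x(m,>w)=\sum_{j\,:\,j>_m w}x(m,j), \qquad x(m>,w)=\sum_{i\,:\,m>_w i}x(i,w).$$

The first sum is the weight that $m$ places on women he ranks above $w$. The second is the weight that $w$ places on men she ranks below $m$. Let $x(m,W)=\sum_{j\in W} x(m,j)$ and $x(M,w)=\sum_{i\in M} x(i,w)$. Vande Vate's system is

$$x(m,W)=1 \qquad (m\in M), \tag{1}$$

$$x(M,w)=1 \qquad (w\in W), \tag{2}$$

$$x(m>,w)\le x(m,>w) \qquad (m\in M,\ w\in W), \tag{3}$$

$$x(m,w)\ge 0 \qquad (m\in M,\ w\in W). \tag{4}$$

The integer solutions of (1), (2) and (4) are the incidence vectors of matchings. Such a vector violates (3) exactly when $w$ ranks her husband below $m$ and $m$ does not rank his wife above $w$. Since $m$ and $w$ are then not married to each other, this says precisely that they block. So the integer solutions of (1)–(4) are the incidence vectors of stable matchings.

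## 3. A linear programming formulation

We now drop the integrality requirement. Given a solution $x$ of (1)–(4), call $m$ and $w$ *partners* if $x(m,w)>0$. By (1) and (2), everyone has at least one partner.

**Lemma 1.** *Let $x$ satisfy (1)–(4). Giving each man his best partner defines a matching, and this matching gives each woman her worst partner.*

**Proof.** If $w$ is the best partner of $m$, then $x(m,>w)=0$. By (3) and (4), $x(m>,w)=0$, so $m$ is the worst partner of $w$. A woman has only one worst partner, so the $n$ men receive $n$ different women. □

Call a constraint *tight* at a point if it holds there with equality. An extreme point $x$ of a linear system is determined by its tight constraints. Indeed, if they are all tight at $z$, then both $x\pm\varepsilon(z-x)$ are feasible for small $\varepsilon>0$, which forces $z=x$.

**Theorem 1** (Vande Vate [9]). *For $n$ men and $n$ women with strict and complete preferences, the extreme points of (1)–(4) are exactly the incidence vectors of stable matchings. Hence, for every $c\in\mathbb{R}^{M\times W}$, an extreme point maximizing $cx$ subject to (1)–(4) is a stable matching of greatest total value.*

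**Proof.** Let $x$ be an extreme point, and let $z$ be the incidence vector of the matching in Lemma 1. A man's best partner ranks above $w$ exactly when some partner of his does. A woman's worst partner ranks below $m$ exactly when some partner of hers does. Since the sums in (3) lie between 0 and 1, this says that for all $m$ and $w$,

$$z(m,>w)=\lceil x(m,>w)\rceil, \qquad z(m>,w)=\lceil x(m>,w)\rceil. \tag{5}$$

Equal numbers have equal ceilings, so each constraint (3) that is tight at $x$ is tight at $z$. The same holds for (1) and (2), because $z$ is a matching, and for (4), because $z$ marries only partners. Hence $x=z$. Being an integer solution of (1)–(4), $x$ is the incidence vector of a stable matching.

Conversely, the incidence vector of a stable matching is feasible, and it is extreme because it is a vertex of the unit cube, which contains all solutions. The statement about $c$ follows. □

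Since the solution set of (1)–(4) is bounded, it is the convex hull of the incidence vectors of stable matchings.

The same argument applies when some people must remain single. Let $M$ and $W$ be finite sets of any sizes, and let $A\subseteq M\times W$ be the set of mutually acceptable pairs. Each person strictly ranks his or her acceptable mates and likes all of them better than being single. A matching is now a set of disjoint pairs from $A$. It is stable if there is no pair in $A$ whose members both like each other better than their present situations. With variables and sums restricted to $A$, Rothblum's system can be written as

$$x(m,W)\le 1 \qquad (m\in M), \tag{6}$$

$$x(M,w)\le 1 \qquad (w\in W), \tag{7}$$

$$x(m>,w)-x(m,>w)\le x(M,w)-1 \qquad ((m,w)\in A), \tag{8}$$

$$x(m,w)\ge 0 \qquad ((m,w)\in A). \tag{9}$$

For a matching, (8) says that $m$ has a wife he ranks above $w$, or $w$ has a husband she ranks at least as high as $m$. So the integer solutions are again the incidence vectors of stable matchings.

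**Theorem 2** (Rothblum [6]). *For strict preferences over any set $A$ of acceptable pairs, the extreme points of (6)–(9) are exactly the incidence vectors of stable matchings.*

The proof needs one additional count, which is given in the Appendix.

## 4. Conclusions

The stability constraints are used twice in the proof of Theorem 1. They keep two men from having the same best partner, and each compares two sums that the resulting matching rounds up. These two facts suffice for integrality. No result from the theory of stable matchings is used, and the theorem of Gale and Shapley is needed only to add that the linear program is feasible.

## Appendix

**Proof of Theorem 2.** As before, the incidence vector of each stable matching is an extreme point. Conversely, let $x$ be an extreme point of (6)–(9), and let $M'$ be the set of men who have a partner. If $w$ is the best partner of $m\in M'$, then $x(m,>w)=0$, and (7)–(9) give

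$$0\le x(m>,w)\le x(M,w)-1\le 0.$$

Thus $m$ is the worst partner of $w$, and $x(M,w)=1$. Giving each man in $M'$ his best partner therefore matches $M'$ one-to-one with a set $W'$ of women. Let $z$ be the incidence vector of this matching. Counting as in [2], we have

$$|W'|=\sum_{w\in W'}x(M,w)\le\sum_{w\in W}x(M,w)=\sum_{m\in M'}x(m,W)\le |M'|=|W'|.$$

Equality holds throughout, so no woman outside $W'$ has a partner, and $x(m,W)=1$ for each $m\in M'$. Consequently,

$$z(m,W)=x(m,W), \qquad z(M,w)=x(M,w) \qquad (m\in M,\ w\in W). \tag{10}$$

Every man who has a partner is married to his best one, and every woman who has a partner is married to her worst one. For anyone else, all sums vanish at both $x$ and $z$. So (5) holds for every pair in $A$.

Suppose (8) is tight at $x$. By (10), its right side is an integer and has the same value at $z$. Rounding up two numbers that differ by an integer preserves their difference, so by (5) the constraint is tight at $z$. Tight constraints (6) and (7) stay tight by (10), and tight constraints (9) stay tight because $z$ marries only partners. Hence $x=z$, so $x$ is an integer solution and thus the incidence vector of a stable matching. □
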